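# A Dichotomy for Fully Scale-Invariant Unconstrained Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully scale-invariant regret bound depends on the comparator only through its predictions. No nontrivial bound of this kind is possible when the instances and the comparator are both arbitrary, even in two dimensions. We determine exactly which restrictions on their directions remove this obstacle. We first restrict the comparator to an arbitrary set of directions. The optimal overhead in the regret bound is then either $\Theta(\log T)$ or $\Theta(T)$, and one integer attached to the set determines it up to a logarithmic factor. For example, one can compete with all floating-point weight vectors with unbounded exponents on arbitrary real data. We then restrict the directions of the instances instead. The same dichotomy holds, and the tractable sets turn out to be the same. They are the sets in which any $n$ vectors contain a lacunary sequence of length polynomial in $n$. The classification also applies to doubly uniform regret in online least squares and to self-normalized martingales.

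**Keywords:** Online learning, scale invariance, unconstrained online learning, regret bound, lacunary sequences, Ramsey theory.

## 1. Introduction

We study online linear prediction with no bounds on the size of the data or of the comparator. In trial $t=1,\dots,T$ the learner sees an instance $x_t\in\mathbb R^d$, predicts a number, and suffers a convex Lipschitz loss. Its regret is measured against the predictions $x_t^\top u$ of a fixed weight vector $u$. A change of basis can be absorbed into $u$, so one would like a guarantee in terms of the basis-free quantity

$$\|u\|_{S_T}=\Big(\sum_{t=1}^T (x_t^\top u)^2\Big)^{1/2},\qquad S_T=\sum_{t=1}^T x_tx_t^\top .$$

Kotłowski (2017) studied guarantees of the form

$$\mathrm{regret}_T(u)\le \|u\|_{S_T}\sqrt{2\log\big(1+\|u\|_{S_T}^2\big)+\Gamma}\;+\;1. \tag{1}$$

We call $\Gamma$ the *overhead*. Predicting zero gives $\Gamma=T$. Kotłowski's coordinate-wise algorithm gives $\Gamma=O(\log(dT))$ for comparators on the coordinate axes, and it treats a general comparator as a sum of these. His lower bound shows that if (1) must hold for all $u\in\mathbb R^2$, then $\Gamma$ is of order $T$.

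This leaves open where the boundary lies. Which comparators admit (1) on all data? Which data admit (1) for all comparators? We answer both questions for arbitrary sets of directions, with all magnitudes left free.

In Section 3 we restrict the comparator to a union $\mathcal C$ of lines through the origin. We define the *splitting dimension* $k$ of $\mathcal C$, which measures how long a middle-thirds construction can be continued inside it. Up to absolute constants, the optimal overhead lies between $\min\{k,T\}$ and $k\log T$. Thus no rate strictly between $\log T$ and $T$ occurs. For weight vectors with $b$-bit mantissas and arbitrary exponents, the overhead is $\Theta(d(b+\log T))$ for large $T$, however badly the data are conditioned.

In Section 4 we restrict the instances to $\mathcal C$ and allow every comparator. This is a different game, and the argument of Section 3 does not apply to it. We prove that its answer is nevertheless the same: the overhead is $\Theta(\log T)$ if $k$ is finite and $\Theta(T)$ otherwise. The proof also gives a criterion that does not mention a game. The dimension $k$ is finite exactly when any $n$ vectors of $\mathcal C$ contain polynomially many whose coordinates, in a suitable basis, move apart geometrically.

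### 1.1 Related work

Coordinate-wise invariance was studied by Ross et al. (2013) and Kotłowski (2017), and sharpened by Kempka et al. (2019) and Mhammedi and Koolen (2020). The fully invariant bounds of Luo et al. (2016) and Kotłowski (2017) depend on the conditioning of the data. For the square loss, Gaillard et al. (2019) asked whether regret can be bounded uniformly over both instances and comparators. Chen et al. (2026) showed that it is $O(\log T)$ for $d=1$ and cannot be sublinear for $d>1$, and related this to self-normalized martingales. Their worst-case dichotomy is the case $\mathcal C=\mathbb R^d$ of our main theorem.

Our trees are variants of those of Littlestone (1988) and Rakhlin et al. (2015), and we turn mistake bounds into experts as Ben-David et al. (2009) do. The difference is that a comparator must have bounded predictions along its own path and is unrestricted elsewhere. This changes the answer. The vectors $(1,2^j)$, $j\in\mathbb Z$, define a class of infinite Littlestone dimension, but their splitting dimension is finite. Hence the usual way of exchanging instances and hypotheses, which passes through thresholds (Hodges, 1981), is not available.

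Lacunary directions come from harmonic analysis (Nagel et al., 1978; Parcet and Rogers, 2015). The name of our dimension follows the splitting number of planar direction sets used by Bateman (2009). Rapidly growing subsequences of arbitrary vector sequences are studied by Bukh et al. (2017) and Pór (2018). The principle that bounded tree depth yields structured subsets of polynomial size is due, for graphs, to Malliaris and Shelah (2014). Our lower bound for restricted instances uses the model-theoretic technique of indiscernibles in an elementary form.

## 2. Problem Setup

A *cone* is a subset of $\mathbb R^d$ that contains a nonzero vector and is closed under multiplication by all real numbers. No other regularity is assumed.

The learner knows the horizon $T\ge2$ and two cones $X$ and $U$. In trial $t$ it receives $x_t\in X$, predicts $\hat y_t\in\mathbb R$, and receives $g_t\in[-1,1]$. We put

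$$\mathrm{regret}_T(u)=\sum_{t=1}^T g_t(\hat y_t-x_t^\top u).$$

Taking $g_t$ to be a subderivative, this bounds the regret for any convex 1-Lipschitz loss. Let $\Gamma_T(X,U)$ be the infimum of the $\Gamma\ge0$ for which some algorithm guarantees (1) on all sequences and for all $u\in U$.

We also consider the square loss with labels $y_t\in[-1,1]$. Let $R_T(X,U)$ be the minimax value of

$$\sum_t(\hat y_t-y_t)^2-\inf_{u\in U}\sum_t(x_t^\top u-y_t)^2 .$$

Predicting zero shows that $\Gamma_T\le T$ and $R_T\le T$.

**Trees.** The vertices of the binary tree of depth $n$ are the strings over $\{-,+\}$ of length at most $n$. The children of $v$ are $v-$ (left) and $v+$ (right). A vertex is *below* $v$ if it has $v$ as a prefix. The *meet* of two vertices is their longest common prefix.

A *subtree* of depth $m$ consists of $2^m$ leaves which, together with their meets, form a complete binary tree. We use the Sauer-type bound

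$$\text{a set of leaves containing no subtree of depth } m+1 \text{ has at most } (n+1)^m \text{ elements.} \tag{2}$$

It follows by induction on $n$, since at most one of the two halves of such a set contains a subtree of depth $m$.

An *$(X,U)$-tree with gap $\gamma$* attaches $x_v\in X$ and $c_v\in\mathbb R$ to each internal vertex, and $u_\sigma\in U$ to each leaf, so that

$$|x_v^\top u_\sigma|\le1\quad\text{and}\quad s\,(x_v^\top u_\sigma-c_v)\ge\gamma\qquad\text{whenever }\sigma\text{ is below }vs,\ \ s=\pm .$$

A *splitting tree* is one with arbitrary $x_v\in\mathbb R^d$, with $c_v=0$ and with $\gamma=\frac13$. At each of its vertices the predictions fall into the two outer thirds of $[-1,1]$. The *splitting dimension* $\mathrm{sd}(V)$ of a set $V\subseteq\mathbb R^d$ is the supremum of the depths of splitting trees with all $u_\sigma\in V$. We put $\mathrm{sd}(\emptyset)=-1$.

**Lacunary sequences.** A sequence $p_1,\dots,p_m$ is *lacunary* if some subspace containing it has a basis $e_1,\dots,e_r$ in which all coordinates $p_{t,i}$ are nonzero and

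$$\Big|\frac{p_{t+1,i+1}}{p_{t+1,i}}\Big|\ge2\,\Big|\frac{p_{t,i+1}}{p_{t,i}}\Big|\qquad\text{for all } t<m,\ i<r .$$

An example is $p_t=(1,2^t,4^t)$. Nonzero parallel vectors form a lacunary sequence with $r=1$.

We can now state the main result.

**Theorem 1.** *For every cone $\mathcal C\subseteq\mathbb R^d$ the following are equivalent.*

*(a) $\mathrm{sd}(\mathcal C)<\infty$.*

*(b) There is $c>0$ such that from every list of $n$ nonzero vectors of $\mathcal C$, at least $cn^c$ can be selected and ordered into a lacunary sequence.*

*If these conditions hold, then*

$$\Gamma_T(\mathbb R^d,\mathcal C),\qquad \Gamma_T(\mathcal C,\mathbb R^d),\qquad R_T(\mathbb R^d,\mathcal C),\qquad R_T(\mathcal C,\mathbb R^d)$$

*are all $\Theta(\log T)$. If they fail, all four are $\Theta(T)$.*

Two lemmas, proved in Appendix A, reduce the theorem to statements about trees and covers.

**Lemma 2.** *(i) If there is an $(X,U)$-tree of depth $n\le T$ with gap $\gamma$, then $\Gamma_T(X,U)\ge\gamma^2n/2-3$ and $R_T(X,U)\ge\gamma^2n$.*

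*(ii) If $x^\top u\neq0$ for some $x\in X$ and $u\in U$, then both quantities are $\Omega(\log T)$.*

An *expert* is a rule that maps $x_1,\dots,x_t$ to a prediction. An *$\varepsilon$-cover* of $(X,U)$ is a set of experts with the following property. For all $x_1,\dots,x_T\in X$ and $u\in U$ with $\max_t|x_t^\top u|\le1$, some expert is within $\varepsilon$ of $x_t^\top u$ in every trial. Let $N(\varepsilon)$ be the least size of such a cover.

**Lemma 3.** *We have*

$$\Gamma_T(X,U)\le4\log N\big(\tfrac1{10T}\big)+O(\log T),\qquad R_T(X,U)\le2\log N(T^{-3/2})+8 .$$

*The algorithm behind the first bound also competes with every finite sum $u=\sum_ju_j$ with $u_j\in U$. For such a sum, (1) holds with $\sum_j\|u_j\|_{S_T}$ in place of $\|u\|_{S_T}$.*

Each cone $U$ therefore defines a benchmark on its whole linear span. The coordinate axes give Kotłowski's coordinate-wise benchmark, and $U=\mathbb R^d$ gives his fully invariant one. Theorem 1 says which benchmarks in this family can be attained.

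## 3. Restricted Comparators

### 3.1 The algorithm

When all instances are allowed, the predictions of suitably normalized comparators can be shifted and rescaled. So a split at any scale can be turned into a split into thirds.

**Lemma 4.** *Let $V\subseteq\{u:a^\top u=1\}$ be nonempty with $\mathrm{sd}(V)<\infty$, and let $x\in\mathbb R^d$. Let $I_-$ and $I_+$ be intervals at distance $\Delta>0$, each of length at most $\Delta$. Then one of the sets $\{u\in V:x^\top u\in I_\pm\}$ has splitting dimension less than $\mathrm{sd}(V)$.*

*Proof.* Let $z$ be the midpoint of the gap between the intervals. The instance $\frac2{3\Delta}(x-za)$ sends one set into $[-1,-\frac13]$ and the other into $[\frac13,1]$. If both had splitting trees of depth $\mathrm{sd}(V)$, this instance would join them into a deeper one. ∎

Let $k=\mathrm{sd}(\mathcal C)<\infty$, let $0<\varepsilon<1$, and put $J=\lceil\log_{3/2}(2/\varepsilon^2)\rceil$. Fix an $(\varepsilon^2/2)$-net of $[-1,1]$ with at most $3/\varepsilon^2$ points. Our cover consists of the zero expert and the following experts.

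> **Algorithm 1** (one expert)
>
> *Parameters:* a trial $t_0$, a point $\hat\lambda$ of the net, and a set $E\subseteq\{1,\dots,T\}\times\{1,\dots,J\}$ with $|E|\le k$.
>
> Predict $0$ before trial $t_0$. Then set $V\leftarrow\{w\in\mathcal C:x_{t_0}^\top w=1\}$. In each trial $t\ge t_0$:
>
> 1. Set $I\leftarrow[-1/\varepsilon,1/\varepsilon]$.
> 2. For $j=1,\dots,J$, let $I'$ be the outer third of $I$ for which $V'=\{w\in V:x_t^\top w\in I'\}$ has the smaller splitting dimension (the left third in a tie). If $(t,j)\in E$, set $I\leftarrow I'$ and $V\leftarrow V'$. Otherwise set $I\leftarrow I\setminus I'$.
> 3. Predict $\hat\lambda$ times the midpoint of $I$.

To check that this is an $\varepsilon$-cover, take $u\in\mathcal C$ with all predictions in $[-1,1]$. If none exceeds $\varepsilon$ in absolute value, the zero expert suffices. Otherwise let $t_0$ be the first trial where one does. Put $\lambda=x_{t_0}^\top u$ and $w=u/\lambda$, and let $\hat\lambda$ be the net point closest to $\lambda$.

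Then $w\in V$ and $|x_t^\top w|\le1/\varepsilon$ for all $t$. Build $E$ along the run by including $(t,j)$ exactly when $x_t^\top w\in I'$. This keeps $w$ in $V$ and $x_t^\top w$ in $I$. By Lemma 4, each element of $E$ lowers $\mathrm{sd}(V)$, so $|E|\le k$.

The final interval has length at most $\varepsilon$. The prediction error is therefore at most $\frac{\varepsilon^2}2\cdot\frac1\varepsilon+\frac\varepsilon2=\varepsilon$. Hence

$$N(\varepsilon)\le1+3T\varepsilon^{-2}(TJ+1)^k .$$

Every cone has $k\ge1$. Lemmas 2 and 3 now give the following bounds, which do not involve $d$.

**Theorem 5.** *There is an absolute constant $C$ such that every cone $\mathcal C$, with $k=\mathrm{sd}(\mathcal C)\le\infty$, satisfies*

$$\frac{\min\{k,T\}}{18}-3\le\Gamma_T(\mathbb R^d,\mathcal C)\le Ck\log T,\qquad \frac{\min\{k,T\}}9\le R_T(\mathbb R^d,\mathcal C)\le Ck\log T .$$

The experts use the instances only through their inner products with elements of $\mathcal C$. The predictions are thus unchanged under $x_t\mapsto Ax_t$, $\mathcal C\mapsto A^{-\top}\mathcal C$, for any invertible $A$.

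### 3.2 Floating-point comparators

Let $\mathcal F_b$ consist of all real multiples of the vectors $(m_12^{n_1},\dots,m_d2^{n_d})$, where $m_i,n_i\in\mathbb Z$ and $|m_i|\le2^b$. The exponents are unbounded and the instances are arbitrary, so a prediction may involve any amount of cancellation between coordinates. The coordinate-wise bound charges for all of this cancellation. The next theorem, proved in Appendix B, shows that none of it has to be paid for.

**Theorem 6.** *Both $\Gamma_T(\mathbb R^d,\mathcal F_b)$ and $R_T(\mathbb R^d,\mathcal F_b)$ are $O(d(b+\log(dT)))$. For $d\ge2$ and $T\ge\max\{d^2,db,T_0\}$, both are $\Theta(d(b+\log T))$. Here $T_0$ and the implied constants are absolute.*

The common base matters. We also show in Appendix B that the real multiples of the vectors $(2^i,3^j)$, $i,j\in\mathbb Z$, have infinite splitting dimension. They therefore force a linear overhead.

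## 4. Restricted Instances

Lemma 4 replaces $x$ by a multiple of $x-za$, which need not lie in $\mathcal C$. When the instances are restricted, we need information about the structure of $\mathcal C$ instead.

### 4.1 Lacunary sequences

Let $p_1,\dots,p_m$ be lacunary, and let nonzero coefficients $a_i$ be given for some of the coordinates. Call $t$ a *tie* if two of the numbers $|a_ip_{t,i}|$ are within a factor $3d$ of each other. The ratio of any two of them is monotone in $t$ and changes by a factor of at least 2 at each step. Therefore

$$\text{there are at most } m_0=\lceil d^2(1+2\log_2(3d))\rceil \text{ ties.} \tag{3}$$

In particular, $\sum_ia_ip_{t,i}$ vanishes for at most $m_0$ values of $t$. So cancellation between coordinates is rare along a lacunary sequence.

**Lemma 7.** *If $\mathrm{sd}(\mathcal C)=k<\infty$, then condition (b) of Theorem 1 holds with $c$ depending only on $k$ and $d$.*

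The proof is in Appendix C. It constructs the coordinates one at a time, each by a ham-sandwich cut.

### 4.2 The algorithm

A *$(\gamma,\eta)$-tree over $V\subseteq\mathbb R^d$* has a comparator $u_\sigma\in V$ at each leaf. At each internal vertex it has an instance $x_v\in\mathcal C$ and numbers $c_{v-},c_{v+}\in[-1,1]$ such that

$$|c_{v+}-c_{v-}|\ge\gamma,\qquad\text{and}\qquad |x_v^\top u_\sigma-c_{vs}|\le\eta\ \text{ whenever }\sigma\text{ is below }vs .$$

**Lemma 8.** *Suppose (b) holds. There is $D=D(c,d)$ such that, for every $\gamma\in(0,1]$ and $\eta=(\gamma/21)^{d+1}$, every $(\gamma,\eta)$-tree over $\mathbb R^d$ has depth at most $D$.*

The proof is in Appendix D. The fact that $D$ does not depend on $\gamma$ is what rules out intermediate rates.

Put $\gamma=\varepsilon/2$, take $\eta$ as in the lemma, and fix an $\eta$-net $Z\subseteq[-1,1]$ with $|Z|\le2/\eta$. Let $\mathrm{rk}(V)\le D$ be the largest depth of a $(\gamma,\eta)$-tree over $V$, with $\mathrm{rk}(\emptyset)=-1$.

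> **Algorithm 2** (one expert)
>
> *Parameter:* a list of at most $D$ pairs $(t,z)$, with distinct trials $t$ and with $z\in Z$.
>
> Set $V\leftarrow\mathbb R^d$. In trial $t$, write $V_z=\{u\in V:|x_t^\top u-z|\le\eta\}$.
>
> 1. If the list contains a pair $(t,z)$, predict $z$ and set $V\leftarrow V_z$.
> 2. Otherwise predict the smallest $z\in Z$ that maximizes $\mathrm{rk}(V_z)$.

Take $u$ with all predictions in $[-1,1]$, and build its list along the run. Suppose that rule 2 would predict a value $z$ with $|z-x_t^\top u|>\gamma+\eta$. Then add $(t,z')$ to the list, where $z'\in Z$ is within $\eta$ of $x_t^\top u$. This keeps $u$ in $V$.

Since $|z-z'|>\gamma$, the sets $V_z$ and $V_{z'}$ cannot both have rank $\mathrm{rk}(V)$. By the choice of $z$, it follows that $\mathrm{rk}(V_{z'})<\mathrm{rk}(V)$. So the list has at most $D$ entries, and every error is at most $\gamma+\eta\le\varepsilon$. Thus $N(\varepsilon)\le(1+2T/\eta)^D$, and Lemma 3 gives the upper bound.

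**Theorem 9.** *If (b) holds, then $\Gamma_T(\mathcal C,\mathbb R^d)$ and $R_T(\mathcal C,\mathbb R^d)$ are at most $C(c,d)\log T$.*

### 4.3 Lower bound

It remains to show that a set which is hard to compete with is also hard to predict on. We must turn trees that have $\mathcal C$ at their leaves into trees that have $\mathcal C$ at their internal vertices. The difficulty is that a splitting tree says nothing about $x_v^\top u_\sigma$ when $\sigma$ is not below $v$. In Appendix E we control these entries by combining Ramsey's theorem for trees with Gaussian elimination.

**Theorem 10.** *If $\mathrm{sd}(\mathcal C)=\infty$, then for some $\gamma>0$ there are $(\mathcal C,\mathbb R^d)$-trees with gap $\gamma$ of every depth.*

*Proof of Theorem 1.* If (a) holds, then (b) holds by Lemma 7. The four quantities are then $O(\log T)$ by Theorems 5 and 9, and $\Omega(\log T)$ by Lemma 2(ii).

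If (a) fails, the four quantities are $\Theta(T)$ by Theorem 5, Theorem 10 and Lemma 2(i). Theorem 9 then shows that (b) fails too. ∎

**Self-normalized martingales.** Let $y_t$ be independent uniform signs, let $x_t\in\mathcal C$ depend on $y_1,\dots,y_{t-1}$, and put $h_T=\sum_ty_tx_t$. Then

$$h_T^\top S_T^\dagger h_T=\sum_ty_t^2-\min_u\sum_t(x_t^\top u-y_t)^2 .$$

No learner beats the zero prediction in expectation, so the mean of this quantity is at most $R_T(\mathcal C,\mathbb R^d)$. The proof of Lemma 2 bounds the same mean from below. Hence the supremum of $\mathbb E[h_T^\top S_T^\dagger h_T]$ over all such designs is $\Theta(\log T)$ if $\mathrm{sd}(\mathcal C)<\infty$, and $\Theta(T)$ otherwise.

## 5. Conclusions

We have classified the sets of directions on which full scale invariance is attainable. Its price is always logarithmic or linear in the horizon. Which case occurs does not depend on whether the restriction is placed on the comparator or on the instances. The logarithmic case is characterized by finite splitting dimension, or equivalently by the presence of long lacunary sequences.

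These results concern attainability. Our algorithms aggregate many experts and are not computationally efficient. For restricted instances, the constant in Theorem 9 is very large, and the gap in Theorem 10 comes from a compactness argument. It remains open to find the right constants, and to decide whether the guarantee of Theorem 6 can be achieved in polynomial time.

## References

M. Bateman. Kakeya sets and directional maximal operators in the plane. *Duke Mathematical Journal*, 147, 2009.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

M. Bodirsky. Ramsey classes: examples and constructions. In *Surveys in Combinatorics 2015*. Cambridge University Press, 2015.

B. Bukh, P.-S. Loh, and G. Nivasch. Classifying unavoidable Tverberg partitions. *Journal of Computational Geometry*, 8, 2017.

F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

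P. Gaillard, S. Gerchinovitz, M. Huard, and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. In *ALT*, 2019.

W. Hodges. Encoding orders and trees in binary relations. *Mathematika*, 28, 1981.

M. Kempka, W. Kotłowski, and M. K. Warmuth. Adaptive scale-invariant online algorithms for learning linear models. In *ICML*, 2019.

W. Kotłowski. Scale-invariant unconstrained online learning. In *ALT*, 2017. arXiv:1708.07042.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. In *NIPS*, 2016.

M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Transactions of the AMS*, 366, 2014.

Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. In *COLT*, 2020.

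K. R. Milliken. A Ramsey theorem for trees. *Journal of Combinatorial Theory, Series A*, 26, 1979.

A. Nagel, E. M. Stein, and S. Wainger. Differentiation in lacunary directions. *Proceedings of the National Academy of Sciences*, 75, 1978.

J. Parcet and K. M. Rogers. Directional maximal operators and lacunarity in higher dimensions. *American Journal of Mathematics*, 137, 2015.

A. Pór. Universality of vector sequences and universality of Tverberg partitions. arXiv preprint, 2018.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015.

S. Ross, P. Mineiro, and J. Langford. Normalized online learning. In *UAI*, 2013.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

## Appendix A. Proofs of Lemmas 2 and 3

**Lemma 2(i).** Draw a leaf $\sigma$ uniformly. For $t\le n$, present the instances along its path, with $g_t=-\sigma_t$ or $y_t=\sigma_t$. Present zeros afterwards. The sign $\sigma_t$ is independent of the learner's prediction and of the number $c_v$ at the current vertex. So the learner's expected linear loss is zero, and $\mathbb E\sum_t\sigma_tx_t^\top u_\sigma\ge\gamma n$.

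The comparator $u_\sigma/\sqrt n$ has $S_T$-norm at most 1. Hence (1) implies $\gamma\sqrt n\le\sqrt{2\log2+\Gamma}+1$, which gives $\Gamma\ge\gamma^2n/2-3$.

For the square loss, the learner's expected loss is at least $n$. That of $\gamma u_\sigma$ is at most $n-2\gamma^2n+\gamma^2n$.

**Lemma 2(ii).** Using multiples of $x$ and $u$, we may assume $X=U=\mathbb R$. Divide the trials into blocks of length $m=\lfloor\frac12\log_2T\rfloor$. In block $j$ present $x_t=4^j$, with independent uniform signs $y_t=-g_t$. After the first block whose labels are all $+1$, present only zero instances.

For large $T$ such a block occurs with probability at least $\frac12$. If it is block $j$, then

$$h=\sum_ty_tx_t\ge\tfrac23\,m4^j,\qquad s^2=\sum_tx_t^2\le\tfrac{16}{15}\,m16^j ,$$

so $h/s\ge\sqrt m/2$. For the linear loss use the comparator $1/s$, which has norm 1 and gains $h/s$. For the square loss use $h/s^2$, which gains $h^2/s^2$ over the zero prediction. If no such block occurs, use $0$. The expected regrets are at least $\sqrt m/4$ and $m/8$, respectively. ∎

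**Lemma 3.** We use the coordinate-wise theorem of Kotłowski (2017, Section 3) with $\alpha=3/2$. For instances in $\mathbb R^N$ whose $i$-th coordinates have sum of squares $s_i^2$, his algorithm has regret at most

$$\sum_i|v_i|s_i\sqrt{\tfrac32\log\big(1+\tfrac32N^2T^2v_i^2s_i^2\big)}+K,\qquad K=e^{4/3}(1+\log T),$$

against every $v\in\mathbb R^N$. Divide its predictions by $K$ and apply the bound to $Kv$. The additive term becomes 1, and a factor $K^2$ multiplies $v_i^2$ inside the logarithm.

Run this algorithm with the predictions of a $\frac1{10T}$-cover as coordinates. Let $u=\sum_ju_j$, $\beta_j=\|u_j\|_{S_T}$ and $B=\sum_j\beta_j$, omitting terms with $\beta_j=0$. For each $j$, put weight $\beta_j$ on an expert that approximates $u_j/\beta_j$. These experts have $s_i\le1.1$, and their combination has linear loss within $B/10$ of that of $u$. With $A=\log(1+B^2)+\log(2K^2N^2T^2)$ we obtain

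$$\mathrm{regret}_T(u)\le B\big(1.1\sqrt{1.5A}+0.1\big)+1\le B\sqrt{2A+1}+1 .$$

For the square loss, only comparators with loss at most $T$ matter, and their predictions are bounded by $2\sqrt T$. Multiply the predictions of a $T^{-3/2}$-cover by $2\sqrt T$ and clip them to $[-1,1]$. Some expert is then within $2/T$ of the clipped comparator, so its total loss exceeds the comparator's by at most 8. The aggregating algorithm has regret at most $2\log N$ against $N$ experts (Vovk, 2001). ∎

## Appendix B. Proof of Theorem 6

**Upper bound.** Let $u=\lambda(m_i2^{n_i})_i$, $\lambda\ne0$, have all predictions in $[-1,1]$. We show that $O(d(b+\log(dT/\varepsilon)))$ bits of advice let an expert follow $u$ to within $\varepsilon$. Lemma 3 then applies, with one expert for each advice string.

The advice first gives the $m_i$. The expert maintains a partition of the coordinates into groups. For each group $G$ it knows a vector $w_G$ such that the restriction of $u$ to $G$ is $\lambda_Gw_G$, for some $\lambda_G\in\lambda2^{\mathbb Z}$. Initially the groups are singletons, and $w_{\{i\}}$ is $m_i$ times the $i$-th unit vector. In trial $t$ put $z_G=\lambda_Gx_t^\top w_G$, so that $|\sum_Gz_G|\le1$.

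Suppose that the largest $|z_G|$ exceeds 2. Then another group $G'$ satisfies $|z_G|/(2d)\le|z_{G'}|\le|z_G|$. The expert knows $x_t^\top w_G$ and $x_t^\top w_{G'}$, so there are at most $2+\log_2d$ possibilities for the power of two $\lambda_{G'}/\lambda_G$. The advice names the trial, the two groups and the correct possibility, and the expert merges the groups. This is repeated until all $|z_G|\le2$. Over the whole run there are fewer than $d$ merges and fewer than $2d$ groups.

After the merges, the expert estimates each $z_G$. It uses the estimate 0 until the first trial in which $|z_G|>\varepsilon/d$. The advice names that trial and group, and gives $z_G$ to within $\varepsilon^2/(2d^2)$. This determines $\lambda_G$ with relative error at most $\varepsilon/(2d)$. So every $z_G$ is always estimated to within $\varepsilon/d$. There are at most $3d$ pieces of advice besides the $m_i$, each of $O(\log(dT/\varepsilon))$ bits.

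**Lower bound.** Let $m=\lfloor b/2\rfloor$. For signs $\sigma_{i,j}$, put $\theta_i=\sum_{j\le m}\sigma_{i,j}4^{-j}$ and $u_\sigma=(1,\theta_2,\dots,\theta_d)\in\mathcal F_b$. Reveal the signs in lexicographic order. To split on $\sigma_{i,j}$, use the instance

$$x=\tfrac34\,4^j\Big(e_i-\sum_{l<j}\sigma_{i,l}4^{-l}\,e_1\Big),$$

where the $e_i$ are the standard unit vectors. Then $\sigma_{i,j}\,x^\top u_\sigma\in[\frac12,1]$. Hence $\mathrm{sd}(\mathcal F_b)\ge(d-1)m$, and Theorem 5 gives the term $db$.

For the term $d\log T$, run the construction of Lemma 2(ii) on each axis for $\lfloor T/d\rfloor$ trials. Add the $d$ comparators, dividing the sum by $\sqrt d$ for the linear loss. Round each positive coordinate down to a power of two. This keeps at least half of the gain and does not increase the norm. The expected regret is $\Omega(\sqrt{d\log T})$ at norm at most 1 for the linear loss, and $\Omega(d\log T)$ for the square loss. ∎

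**Mixed bases.** For $d=2$, multiply the instances of the tree above by $0.9$. It then remains a splitting tree under small perturbations of its leaves. A linear change of coordinates moves the leaves into the open positive quadrant. The multiples of the vectors $(2^i,3^j)$ are dense there, because $\log_23$ is irrational. So this cone has splitting trees of every depth.

## Appendix C. Proof of Lemma 7

We maintain an ordered list $A$, a subspace $W$ containing it, and linear functionals $f_1,\dots,f_r$. The functionals do not vanish on $A$, and each ratio $|f_{i+1}/f_i|$ at least doubles from one element of $A$ to the next. Initially $W=\mathbb R^d$, $r=1$, and $f_1$ is generic.

The argument for (3) applies to these functionals. In particular, they are independent on $W$ whenever $|A|>m_0$. If also $r=\dim W$, then $A$ is lacunary in the dual basis.

Suppose $r<\dim W$. We show that if $A$ is longer than a constant, we can pass to a sublist of size at least $|A|^{c'}$ and either lower $\dim W$ or raise $r$. All constants depend only on $k$ and $d$. Fewer than $d$ such rounds are needed, so this proves the lemma. Short lists are covered by decreasing $c$, since a single nonzero vector is lacunary.

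**Step 1: removing splits.** Keep a $2^{-r}$ fraction of $A$ on which each $f_i$ has constant sign, and change signs so that $f_i>0$. For a nonempty sublist $B$ define

$$\Phi(B)=\sum_{i=1}^r\mathrm{sd}\big(\{p/f_i(p):p\in B\}\big)\in\{0,\dots,rk\}.$$

While some sublist $B$ with $|B|\ge\sqrt{|A|}$ has $\Phi(B)<\Phi(A)$, replace $A$ by $B$. This happens at most $rk$ times.

Now put $n=|A|$ and $s=\sqrt n$. Every sublist of size at least $s$ has the same $r$ splitting dimensions as $A$. Lemma 4 therefore gives the following property.

(∗) *Let $g$ be a linear functional and $i\le r$. Take two intervals whose distance is positive and at least as large as both lengths. Then one of them contains $g(p)/f_i(p)$ for fewer than $s$ elements $p\in A$.*

**Step 2: choosing a functional.** Cut $A$ into $r$ consecutive blocks of size at least $\lfloor n/r\rfloor$. The median of $g$ on a block is a continuous odd function of $g$, if we average the two middle values for blocks of even size. Since $\dim W>r$, the Borsuk–Ulam theorem gives a nonzero functional $g$ on $W$ whose $r$ medians all vanish. Thus in each block, $g$ is positive on at most half of the elements and negative on at most half.

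If $g$ vanishes on at least $s$ elements, keep those elements and replace $W$ by the kernel of $g$. This ends the round. Assume from now on that it does not.

**Step 3: many values are spread out.** Partition $\mathbb R\setminus\{0\}$ into the bins $\pm[\delta,\frac32\delta)$, where $\delta\in(\frac32)^{\mathbb Z}$. A bin is *$i$-crowded* if it contains $g(p)/f_i(p)$ for at least $s$ elements $p$. Those elements are called $i$-crowded too.

Let $I$ be the set of indices that have a crowded bin. For $i\in I$, let $\delta_i$ be the largest $\delta$ among the $i$-crowded bins. Property (∗) has two consequences.

- All $i$-crowded bins have the same sign.
- Fewer than $2s$ elements satisfy $|g(p)|\le\frac12\delta_if_i(p)$. This follows by comparing the bin at $\delta_i$ with $[0,\delta_i/2]$ and with $[-\delta_i/2,0]$.

Discard the elements in the second item for every $i\in I$. Also discard the zeros of $g$, and the ties among the numbers $\delta_if_i(p)$, $i\in I$. In total we discard at most $(2r+1)s+m_0$ elements.

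A remaining $i$-crowded element satisfies, for all $j\in I$,

$$\tfrac12\delta_jf_j(p)<|g(p)|<\tfrac32\delta_if_i(p).$$

Since it is not a tie, $i$ is the unique index maximizing $\delta_jf_j(p)$.

If $I\neq\emptyset$, the maximizing index is nondecreasing along the list. It changes at most $r-1$ times, so it is constant on some block. In that block, $g$ has the same sign on all remaining crowded elements. By Step 2, these make up at most half of the block.

Hence, for large $n$, at least $n/(4r)$ elements have $g\ne0$ and are not crowded for any $i$. This conclusion is immediate if $I=\emptyset$.

**Step 4: adding a coordinate.** From these elements, select greedily so that for every $i$ the selected values $|g|/f_i$ differ pairwise by a factor of at least 2. For each $i$, one selection excludes elements of at most 10 uncrowded bins. We therefore select at least $n/(40r^2s)$ elements.

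Apply the Erdős–Szekeres theorem on monotone subsequences $r$ times. This gives a sublist of polynomial size on which every $|g|/f_i$ is monotone. Each of these ratios then at least doubles at every step, or at least halves at every step. If it doubles for $i$, it also doubles for every $j<i$. So $g$ can be inserted into the chain $f_1,\dots,f_r$, which raises $r$ by one. ∎

## Appendix D. Proof of Lemma 8

Put $\eta_j=(\gamma/21)^{j+1}$. We prove by induction on $j$ that $(\gamma,\eta_j)$-trees over subspaces $W$ with $\dim W\le j$ have depth at most some $D_j=D_j(c,d)$. For $j=0$ all predictions are zero and $2\eta_0<\gamma$, so $D_0=0$.

Let $j\ge1$, and consider such a tree of depth $n+1$. Put $\eta=\eta_j$ and $\rho=10\eta/\gamma$. For each vertex $v$, choose a comparator $u_v$ at a leaf below $v$, and define

$$B_v=\{z\in W:\ |x_a^\top z|\le\rho\ \text{ for all proper ancestors } a \text{ of } v\}.$$

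**Claim 1.** *If $w$ is an internal vertex below $v$, then some $u\in u_v+B_v$ has $x_w^\top u=0$.*

Take leaf comparators $u'$ and $u''$ below the two children of $w$, and let $z=u'-u''$. Then $|x_w^\top z|\ge\gamma-2\eta\ge\gamma/2$ and $|x_w^\top u'|\le2$. For every proper ancestor $a$ of $v$, both $|x_a^\top z|$ and $|x_a^\top(u'-u_v)|$ are at most $2\eta$. The vector

$$u=u'-\frac{x_w^\top u'}{x_w^\top z}\,z$$

is orthogonal to $x_w$ and satisfies $|x_a^\top(u-u_v)|\le2\eta+8\eta/\gamma\le\rho$. This proves the claim.

The instances in the tree are not orthogonal to $W$, so they are nonzero. By (b), there is a set $A$ of at least $c2^{cn}$ vertices at level $n$ whose instances can be ordered into a lacunary sequence. Let $e_1,\dots,e_r$ be its basis, and let $I$ be the nonempty set of indices $i$ for which $e_i$ is not orthogonal to $W$. Call a vertex *heavy* if more than $m_0$ elements of $A$ lie below it.

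**Claim 2.** *If $v$ is heavy, then $u_v+2B_v$ meets $e_i^\perp$ for some $i\in I$.*

Suppose not, and put $a_i=e_i^\top u_v$. The set $B_v$ is convex and symmetric, so $|e_i^\top z|<|a_i|/2$ for all $z\in B_v$ and $i\in I$. Thus every $u\in u_v+B_v$ satisfies

$$\tfrac12|a_i|<|e_i^\top u|<\tfrac32|a_i|\qquad(i\in I).$$

For each $w\in A$ below $v$, Claim 1 gives such a $u$ with $\sum_{i\in I}x_{w,i}\,e_i^\top u=0$. The terms of this sum are nonzero, so the two largest are within a factor $d$ of each other. Hence two of the numbers $|a_ix_{w,i}|$ are within a factor $3d$, and $w$ is a tie. By (3) there are at most $m_0$ such $w$, a contradiction.

Now suppose that the root is heavy. Each element of $A$ has a lowest heavy ancestor, and each heavy vertex plays this role for at most $2m_0$ elements. So there are at least $|A|/(2m_0)$ heavy vertices. At least a fraction $1/(d(n+1))$ of them lie on one level and share the index $i$ of Claim 2. Call this set $H$.

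Give each $v\in H$ a comparator from $(u_v+2B_v)\cap e_i^\perp$. It meets the constraints at all proper ancestors of $v$ with tolerance

$$\eta+2\rho\le21\eta/\gamma=\eta_{j-1}.$$

Any subtree with leaves in $H$ is therefore a $(\gamma,\eta_{j-1})$-tree over $W\cap e_i^\perp$, which has dimension at most $j-1$. By the induction hypothesis and (2), $|H|\le(n+1)^{D_{j-1}}$. We conclude that

$$c\,2^{cn}\le|A|\le2m_0d\,(n+1)^{D_{j-1}+1}.$$

This also holds if the root is not heavy. It bounds $n$ in terms of $c$, $d$ and $D_{j-1}$ alone. ∎

## Appendix E. Proof of Theorem 10

We write $p_\sigma\in\mathcal C$ for the vectors at the leaves of a splitting tree, since they will serve as instances. For two vertices, neither below the other, $v<w$ means that $v$ is to the left of $w$.

**Step 1: homogeneous trees.** Two tuples of vertices have the same *shape* if the correspondence between them extends to a bijection between their closures under meets. The bijection must preserve being a leaf, being below the left child of a vertex, and being below the right child of a vertex. We use the following theorem (Milliken, 1979; see Bodirsky, 2015, for the version for leaves).

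> For all $m,n,h$, every sufficiently deep binary tree has the following property. If its tuples of at most $m$ leaves are colored with $h$ colors, then some subtree of depth $n$ has colors that depend only on shape.

The theorem extends to tuples of arbitrary vertices. Such a tuple lies in the closure of a bounded tuple of leaves, whose shape can be chosen to depend only on the shape of the given tuple. It then suffices to color each tuple of leaves by the colors of all the short tuples in its closure.

An *expression* is a quotient $P/Q$ of integer polynomials in the coordinates of the vectors attached to a tuple of vertices. There are countably many expressions. Color tuples by the signs of $P$ and $Q$, and by $\arctan(P/Q)$ rounded to $1/N$ when $Q\ne0$, for the first $N$ expressions.

Subtrees of splitting trees are splitting trees, and $\mathrm{sd}(\mathcal C)=\infty$. The Ramsey theorem and a diagonal subsequence therefore give splitting trees $\mathcal T_N$, with depths tending to infinity, that have two properties.

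- For each integer polynomial and each shape, the sign of the polynomial is the same on all tuples of that shape, for all large $N$.
- For each expression and each shape on which it is defined, its values converge in $[-\infty,\infty]$ as $N\to\infty$, uniformly over the tuples of that shape.

All limits below, and the symbols $o(\cdot)$ and $\sim$, refer to $N\to\infty$.

We may fix finitely many vertices as parameters, by the same rule for every $N$, and then work below a fixed vertex that has no parameter below it. Both properties continue to hold for expressions involving the parameters, because the shape of a tuple determines its shape together with them.

We will use one observation twice. If $\rho_{13}=\rho_{12}\rho_{23}$, where all three are values of one expression on one shape, then the limit of that expression is $0$, $1$ or $+\infty$.

**Step 2: the elimination.** We construct decompositions

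$$x_v=\sum_{i=1}^rF_i(v)\,G_i+y_v\qquad\text{for all internal vertices } v \text{ of the current tree.} \tag{4}$$

The vectors $G_i$ are given by expressions in the parameters. The scalars $F_i(v)$ and the vector $y_v$ are given by expressions in $x_v$ and the parameters. Put

$$\tau_i(v,\sigma)=F_i(v)\,G_i^\top p_\sigma,\qquad\phi(v,\sigma)=y_v^\top p_\sigma .$$

We maintain three conditions.

1. All $\tau_i(v,\sigma)$ are nonzero.
2. For $\sigma<v$, each of $\tau_2,\dots,\tau_r,\phi$ is $o(\cdot)$ of its predecessor in the sequence $\tau_1,\dots,\tau_r,\phi$.
3. All $y_v$ lie in one subspace of dimension $d-r$.

We start with $r=0$ and $y_v=x_v$. The pairs $\sigma<v$ all have the same shape, so $\phi$ vanishes on all of them or on none. If it vanishes, we stop. By condition 3, this happens at the latest when $r=d$.

Otherwise, for leaves $\sigma,\sigma'$ and internal vertices $v,v'$ with $\sigma<\sigma'<v<v'$, define

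$$\chi=\frac{\phi(v,\sigma')\,/\,\phi(v,\sigma)}{\phi(v',\sigma')\,/\,\phi(v',\sigma)} .$$

We consider two shapes, with brackets showing the branching:

$$\text{I}:\ \big(\sigma,(\sigma',(v,v'))\big),\qquad\qquad\text{II}:\ \big(\sigma,((\sigma',v),v')\big).$$

**Claim.** *On shape I, $\chi\to1$.*

Choose leaves $\sigma_1<\dots<\sigma_{d+1}$ that branch off to the left of one path at successive vertices. Choose internal vertices $v_1<\dots<v_{d+1}$ below a later vertex of that path. Any two of these leaves together with any two of these vertices have shape I.

The expression $\chi$ is multiplicative along $v_1,v_2,v_3$, so its limit is $0$, $1$ or $\infty$. In every $2\times2$ submatrix of $(\phi(v_a,\sigma_b))_{a,b}$, it is the antidiagonal product divided by the diagonal product. If $\chi\to0$, the term of the identity permutation dominates all others in the determinant. If $\chi\to\infty$, the term of the reversal does. In both cases the determinant is nonzero for large $N$. But the matrix has size $d+1$ and rank at most $d$. This proves the claim.

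Let $\lambda$ be the limit of $\chi$ on shape II. Fix as a parameter a leaf $\sigma_0$ below the left child of the current root.

*Case $\lambda\ne1$.* We obtain the required trees. Work below the right child of the root, and put $\hat y_v=y_v/\phi(v,\sigma_0)$.

Starting at that child, repeat the following for $n$ rounds. At a vertex $w$, choose a leaf $\sigma_w$ below $w{-}{-}$, and continue at both $w{-}{+}$ and $w{+}$. The vertices $w$ used in these rounds are the internal vertices of a new tree of depth $n$. Its leaves are the $2^n$ vertices $v$ reached at the end, which receive the comparators $\hat y_v$.

Fix $w$. By the claim, there are nonzero $a$ and $b$ such that

$$\hat y_v^\top p_{\sigma_w}\sim a\ \text{ for the new leaves below } w{-}{+},\qquad \hat y_v^\top p_{\sigma_w}\sim b\ \text{ for those below } w{+} .$$

By shape II, $a/b\to\lambda$. Rescale $p_{\sigma_w}$, which stays in $\mathcal C$, so that $\max\{|a|,|b|\}=\frac12$ and $a<b$. Then

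$$b-a\ \to\ \frac{|1-\lambda|}{2\max\{1,|\lambda|\}}=:4\gamma>0,$$

where the fraction is read as $\frac12$ if $\lambda$ is infinite. Use the rescaled vector as the instance at $w$, with $c_w=(a+b)/2$. For large $N$ this is a $(\mathcal C,\mathbb R^d)$-tree of depth $n$ with gap $\gamma$. Since $\gamma$ does not depend on $n$, the theorem follows in this case.

*Case $\lambda=1$.* We extend the decomposition. Relative to the current root, fix $v_0={+}{+}$ as a further parameter and pass to the tree below ${+}{-}$. Put

$$G_{r+1}=y_{v_0},\qquad F_{r+1}(v)=\frac{\phi(v,\sigma_0)}{\phi(v_0,\sigma_0)},\qquad y_v'=y_v-F_{r+1}(v)\,G_{r+1}.$$

All vertices of the new tree lie between $\sigma_0$ and $v_0$, which gives condition 1. For $\sigma<v$ in the new tree, the tuple $(\sigma_0,\sigma,v,v_0)$ has shape II. Hence $\phi(v,\sigma)\sim\tau_{r+1}(v,\sigma)$, which gives condition 2. Finally, every $y_v'$ lies in the old subspace and is orthogonal to $p_{\sigma_0}$, whereas $y_{v_0}$ is not. This gives condition 3.

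**Step 3: the elimination cannot finish.** Suppose that $\lambda=1$ at every stage. We then reach (4) with $\phi(v,\sigma)=0$ whenever $\sigma<v$. We derive a contradiction.

First, $\phi(v,\sigma)$ also vanishes when $\sigma$ is below $v$. To see this, take internal vertices $v_1<\dots<v_{d+1}$ and leaves $\sigma_a$ below $v_a{-}$. The matrix $(\phi(v_a,\sigma_b))$ is triangular and singular, so one diagonal entry is zero. By homogeneity, $\phi$ vanishes on this shape. The same argument applies to right children. Thus

$$x_v^\top p_\sigma=\sum_{i=1}^r\tau_i(v,\sigma)\qquad\text{for }\sigma\text{ below }v .$$

The left side is nonzero, so $r\ge1$.

Next, consider the shape in which $\sigma$ is below $v{-}$. Suppose that $\tau_j/\tau_i$, for some $i<j$, has a finite nonzero limit on this shape. Compare two leaves below $v{-}$. The values of $G_j^\top p_\sigma/G_i^\top p_\sigma$ at these leaves have ratio tending to 1. All pairs of leaves $\sigma<\sigma'$ have the same shape, so this holds for every pair. Then $\tau_j/\tau_i$ has the same nonzero limit for $\sigma<v$, contrary to condition 2.

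Consequently a single term dominates: there is an $i$ with

$$x_v^\top p_\sigma\sim\tau_i(v,\sigma)\qquad\text{for }\sigma\text{ below }v{-} .$$

The left side lies in $[-1,-\frac13]$. So the limit of $G_i^\top p_{\sigma'}/G_i^\top p_\sigma$ on pairs $\sigma<\sigma'$ lies in $[\frac13,3]$. By multiplicativity it equals 1. Hence, for each $v$, the values of $\tau_i(v,\cdot)$ at any two leaves have ratio tending to 1.

In the same way, some term $\tau_j$ dominates below $v{+}$ and has the same property. If $i\ne j$, then $\tau_j/\tau_i$ tends to zero below $v{-}$ and its absolute value tends to infinity below $v{+}$. This is impossible, since both terms are asymptotically constant over the leaves. If $i=j$, then $x_v^\top p_\sigma$ has the same sign below both children of $v$, contrary to the definition of a splitting tree.

The case $\lambda\neq1$ must therefore occur at some stage, which completes the proof. ∎
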